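\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nb}{\bar n}
\newcommand{\Zt}{\widetilde{Z}}

\title{Exact Convergence Rates of the Turning Arcs Algorithm for Isotropic Gaussian Random Fields on the $d$-Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The turning arcs algorithm simulates an isotropic Gaussian random field on the $d$-sphere as a sum of $L$ independent Gegenbauer waves. This paper determines how fast the sum approaches its Gaussian limit, for every $d\ge2$. For an arbitrary covariance, we bound the total variation error of all finite-dimensional distributions and prove a matching lower bound. For Schoenberg coefficients of order $n^{-(d-1+\alpha)}$, the best rate with Gaussian amplitudes is $L^{-1}$, $L^{-1}\log^2L$ or $L^{-(1+\alpha)/(d-1-\alpha)}$, according as $\alpha$ is greater than, equal to or less than $d/2-1$. In the last two cases no other amplitude distribution does better. For the whole field, the best rate in the quadratic Wasserstein distance on $L^2(\Sd)$ is exactly $(L\log L)^{-\alpha/(2d)}+L^{-1}$. When $\alpha<2d$, this rate is optimal among all sums of $L$ Gegenbauer waves, even those fitted to the target realization, and it is faster than that of the Karhunen--Lo\`eve expansion with $L$ terms.

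\medskip
\noindent\textbf{Keywords} Schoenberg sequence $\cdot$ Gegenbauer polynomials $\cdot$ Berry--Esseen inequality $\cdot$ Wasserstein distance $\cdot$ Nonlinear approximation
\end{abstract}

\section{Introduction}

Isotropic Gaussian random fields on spheres are standard models for global data \citep{MP}, and they often have to be simulated at many locations. Spectral methods do this by adding up a finite number $L$ of simple functions. These may be the first terms of a spherical harmonic expansion \citep{LS} or harmonics drawn at random \citep{EP,LFR}. The turning arcs algorithm of \citet{AEL}, a spherical analogue of the turning bands method of \citet{Math}, uses Gegenbauer waves with random poles and degrees. Its covariance is exact for every $L$, so its only error is a lack of Gaussianity.

\citet{AEL} control this error at one location with the Berry--Esseen inequality. For Schoenberg coefficients that are $O(n^{-\theta})$, they obtain the rate $L^{-1/2}$ when $d=2,3$, and they state the same rate when $d\ge4$ and $\theta>2\lfloor(d+1)/2\rfloor$. For $d\ge4$, rougher models such as the Chentsov and exponential covariances are left open.

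Related sums have been studied since. For Poisson sums of waves of one degree $n$ on $\mathbb S^2$, \citet{BDMT} obtain bounds of order $(\log n/L)^{1/2}$ for finite-dimensional distributions and $L^{-1/2}$ for smooth functionals. \citet{GM} propose a greedy approximation of isotropic fields by such waves and observe that Gaussian fields have no exact strongly sparse representation. For sums of random ridge functions, \citet{EMS} and \citet{Klu} give Wasserstein bounds in $L^2$ of the sphere, at best of order $L^{-1/2}$. In fixed dimension, conditionally Gaussian vectors are known to converge at rate $L^{-1}$ \citep{FHMNP,Tre,CP}, under moment conditions that Gegenbauer waves violate when the field is rough.

In this paper, we find the exact rates for the turning arcs algorithm. Write $\theta=d-1+\alpha$. There are three main results.
\begin{itemize}
\item[1.] For every covariance and every distribution of the degree, an explicit series bounds the total variation error of the finite-dimensional distributions when the amplitudes are Gaussian. The same series bounds the marginal error from below.
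\item[2.] For coefficients of order $n^{-\theta}$, the rate $L^{-1}$ is attainable if and only if $\alpha>d/2-1$. Below this threshold the optimal rate is $L^{-(1+\alpha)/(d-1-\alpha)}$. This settles the open cases, and it corrects the criterion of \citet{AEL} for $d=8$ and $d\ge10$.
\item[3.] The optimal Wasserstein rate for the whole field is $(L\log L)^{-\alpha/(2d)}+L^{-1}$. For $\alpha<2d$, no method of choosing $L$ waves achieves a better order.
\end{itemize}

Section \ref{sec:back} recalls the algorithm and fixes the distances. Section \ref{sec:main} states the results, Section \ref{sec:ex} applies them to common covariance models, and Section \ref{sec:prac} discusses their use. Section \ref{sec:conc} concludes. The proofs are in the Appendices.

\section{Background}\label{sec:back}

\subsection{Isotropic Gaussian Random Fields on the Sphere}

Let $d\ge2$, $\lambda=(d-1)/2$ and $\nb=n+2$. The sphere $\Sd\subset\R^{d+1}$ carries the uniform probability measure. Let $G_n^\lambda$ be the Gegenbauer polynomial of degree $n$, and put
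\[
P_n=\frac{G_n^\lambda}{G_n^\lambda(1)},\qquad N_n=\frac{2n+d-1}{d-1}\,G_n^\lambda(1),\qquad H_n=\sqrt{N_n}\,P_n .
\]
The spherical harmonics of degree $n$ form a space of dimension $N_n$, where $N_n\ge n+1$ and $N_n\asymp\nb^{d-1}$. If the vector $\bm Y_n(\bm x)\in\R^{N_n}$ lists a real orthonormal basis of this space, the addition theorem reads
\begin{equation}\label{eq:add}
\bm Y_n(\bm x)^\top\bm Y_n(\bm y)=N_nP_n(\bm x^\top\bm y).
\end{equation}
Hence $|P_n|\le1$ on $[-1,1]$, and the \emph{Gegenbauer wave} $\bm x\mapsto H_n(\bm\omega^\top\bm x)$ with pole $\bm\omega$ has unit norm in $L^2(\Sd)$.

By \citet{Sch}, a continuous isotropic covariance is a function of the geodesic distance $\vartheta$ of the form
\[
K(\vartheta)=\sum_{n\ge0}b_{n,d}\,G_n^\lambda(\cos\vartheta)=\sum_{n\ge0}\beta_nP_n(\cos\vartheta),\qquad \beta_n=b_{n,d}\,G_n^\lambda(1)\ge0 .
\]
We normalize $K(0)=\sum_n\beta_n=1$. With independent standard Gaussian vectors $\bm g_n$, the target field is
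\begin{equation}\label{eq:KL}
Z^*(\bm x)=\sum_{n\ge0}\sqrt{w_n}\;\bm g_n^\top\bm Y_n(\bm x),\qquad w_n=\beta_n/N_n .
\end{equation}
We say that $K$ has \emph{index} $\alpha>0$ if, for some $c,C>0$,
\begin{equation}\label{eq:index}
\beta_n\le C\,\nb^{-1-\alpha}\ \text{ for all }n,\qquad \beta_n\ge c\,\nb^{-1-\alpha}\ \text{ for all odd }n .
\end{equation}
This holds when $b_{n,d}\asymp\nb^{-\theta}$ with $\theta=d-1+\alpha$. It also allows the even coefficients to vanish.

\subsection{The Turning Arcs Algorithm and Its Error}

Let $\varepsilon$, $\bm\omega$ and $\kappa$ be independent. The amplitude $\varepsilon$ has mean $0$ and variance $1$, the pole $\bm\omega$ is uniform on $\Sd$, and $\PP(\kappa=n)=a_n$, with $a_n>0$ whenever $\beta_n>0$. The algorithm returns
\begin{equation}\label{eq:TA}
\Zt=\frac1{\sqrt L}\sum_{\ell=1}^LZ_\ell,\qquad\text{with $Z_\ell$ independent copies of}\quad Z(\bm x)=\varepsilon\sqrt{\frac{\beta_\kappa}{a_\kappa}}\,H_\kappa(\bm\omega^\top\bm x).
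\end{equation}
This field is isotropic and centered, with covariance $K$ \citep[Proposition 1]{AEL}. We allow the distributions of $\varepsilon$ and $\kappa$ to depend on $L$.

We use three measures of error. The first is the Kolmogorov distance
\[
D_L=\sup_{z\in\R}\big|\PP(\Zt(\bm x)\le z)-\PP(Z^*(\bm x)\le z)\big|,
\]
which does not depend on $\bm x$. The second is the total variation distance $\mathrm{TV}_L(\bm x_1,\dots,\bm x_k)$ between $(\Zt(\bm x_i))_{i\le k}$ and $(Z^*(\bm x_i))_{i\le k}$. It is at least $D_L$. The third is the Wasserstein distance
\[
\W(\Zt,Z^*)=\inf\big(\E\|\Zt-Z^*\|_{L^2(\Sd)}^2\big)^{1/2},
\]
where the infimum is over all couplings of the two fields.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants. They never depend on $L$ or on the distributions of $\varepsilon$ and $\kappa$. Terms with $\beta_n=0$ are omitted from all sums.

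\section{Convergence Rates of the Turning Arcs Algorithm}\label{sec:main}

\subsection{Scalar-Valued Case}

The error of the finite-dimensional distributions is governed by the series
\[
\delta_L=\sum_n\beta_n\,\psi_n\!\left(\frac{La_n}{\beta_n}\right),\qquad
\psi_n(T)=\begin{cases}
\min\{1,\ T^{-1}\log(2+\min(n,T))\}&\text{if }d=2,\\[2pt]
\min\{1,\ T^{-1/(d-1)},\ \nb^{d-2}T^{-1}\}&\text{if }d\ge3 .
\end{cases}
\]

\begin{proposition}\label{p:fidi}
Let $K$ and $\{a_n\}$ be arbitrary. The following hold with $c,C$ depending only on $d$.
\begin{enumerate}
\item[(1)] If $\varepsilon$ is Gaussian, then for all $\bm x_1,\dots,\bm x_k\in\Sd$,
\[
\mathrm{TV}_L(\bm x_1,\dots,\bm x_k)\le C\,(k/\sigma)^2\,\delta_L ,
\]
where $\sigma$ is the smallest nonzero eigenvalue of the covariance matrix of $(Z^*(\bm x_i))_{i\le k}$.
\item[(2)] For every distribution of $\varepsilon$, one has $D_L\ge c\,\delta_L-C/L$.
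\item[(3)] If $\varepsilon$ is Gaussian and $K$ is not constant, then $D_L\ge c_K\max\{\delta_L,1/L\}$, where $c_K>0$ depends only on $d$ and $K$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{a:fidi}. With Gaussian amplitudes, $\delta_L$ is thus the exact order of the error. The choice $a_n=\beta_n$ gives a rate for every covariance, however rough: $L^{-1}\log L$ if $d=2$, and $L^{-1/(d-1)}$ if $d\ge3$. Part (1) combines a truncation with the second-order cancellation used by \citet{FHMNP}, \citet{Tre} and \citet{CP}. Part (2) is a reversed Berry--Esseen inequality in the manner of \citet{HB}.

The error of the whole field depends on
\[
r_n=\frac{N_n}{La_n},
\]
the number of harmonics of degree $n$ divided by the expected number of waves of that degree.

\begin{proposition}\label{p:field}
Let $K$ and $\{a_n\}$ be arbitrary and let $\varepsilon$ be Gaussian. With $C$ depending only on $d$,
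\begin{equation}\label{eq:field}
\W^2(\Zt,Z^*)\le C\sum_n\beta_n\min\left\{1,\ \Big(\frac{r_n}{\log\nb}\Big)^{5/2}+\frac{r_n^2}{\sqrt{\nb}}\right\}.
\end{equation}
\end{proposition}

To see what is gained, suppose that there is a single degree $n$. General Wasserstein bounds \citep{Zhai,FSWW} then give at best $\W^2\le CN_n/L$. The bound \eqref{eq:field} decreases like $L^{-2}$ for large $L$. It is also small as soon as $L$ is much larger than $N_n/\log N_n$, so that there can be far fewer waves than dimensions.

The proof, in Appendix \ref{a:field}, builds on the method of \citet{Zhai}, who replaces the summands one at a time by Gaussian vectors and bounds each step with the inequality of \citet{Tal}. We add two ingredients. First, two independent waves are so nearly orthogonal that a step remains cheap when the squared norm of the wave is a small multiple of $\log n$ times the variance already accumulated. Second, the waves are replaced in increasing order of amplitude, so that the small ones smooth the large ones. This ordering is reminiscent of power allocation in sparse superposition codes \citep{JB}.

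\subsection{Extension to Vector-Valued Random Fields}

Consider a $p$-variate covariance $\bm K(\vartheta)=\sum_n\bm B_{n,d}\,G_n^\lambda(\cos\vartheta)$ with $\operatorname{tr}\bm K(0)=1$. Choose vectors $\bm c_{n,i}\in\R^p$ such that $G_n^\lambda(1)\bm B_{n,d}=\sum_{i=1}^p\bm c_{n,i}\bm c_{n,i}^\top$. The basic field of \citet[Proposition 2]{AEL} is
\begin{equation}\label{eq:vec}
\bm Z(\bm x)=\varepsilon\sqrt{p/a_\kappa}\;\bm c_{\kappa,\iota}\,H_\kappa(\bm\omega^\top\bm x),
\end{equation}
where $\iota$ is an independent uniform element of $\{1,\dots,p\}$.

\begin{proposition}\label{p:vec}
Put $\beta_n=G_n^\lambda(1)\operatorname{tr}\bm B_{n,d}$. Propositions \ref{p:fidi}(1) and \ref{p:field} hold for normalized sums of independent copies of \eqref{eq:vec}, with constants depending only on $d$ and $p$.
\end{proposition}

The proof is in Appendix \ref{a:vec}. The upper bounds below therefore also apply to vector-valued fields.

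\subsection{Optimal Choice of the Distributions of $\varepsilon$ and $\kappa$}

In this subsection $K$ has index $\alpha$, $L\ge2$, and constants may depend on $d$ and $K$. The upper bounds use only the first inequality in \eqref{eq:index}. Define
\[
\rho_L=\begin{cases}
L^{-1}&\text{if }\alpha>d/2-1,\\
L^{-1}\log^2L&\text{if }\alpha=d/2-1,\\
L^{-(1+\alpha)/(d-1-\alpha)}&\text{if }\alpha<d/2-1 .
\end{cases}
\]

\begin{proposition}\label{p:opt}
Let $M=\infty$ if $\alpha>d/2-1$, and $M=L^{1/(d-1-\alpha)}$ otherwise.
\begin{enumerate}
\item[(1)] If $\varepsilon$ is Gaussian and
\begin{equation}\label{eq:a1}
a_n\propto\beta_n\min(\nb,M)^{d/2-1},
\end{equation}
then $\mathrm{TV}_L(\bm x_1,\dots,\bm x_k)\le C(k/\sigma)^2\rho_L$. In particular, $D_L\le C\rho_L$.
\item[(2)] If $\alpha\le d/2-1$, there is $L_0=L_0(d,K)$ such that $D_L\ge c\rho_L$ for all $L\ge L_0$ and all distributions of $\varepsilon$ and $\kappa$. If $\alpha>d/2-1$, the same bound holds for Gaussian $\varepsilon$ and every distribution of $\kappa$.
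\end{enumerate}
\end{proposition}

Consequently, the rate $L^{-1/2}$ is attainable if and only if $3\alpha\ge d-3$, that is,
\begin{equation}\label{eq:thr}
\theta\ge\frac{4d}{3}-2 .
\end{equation}
For $4\le d\le7$ and $d=9$, this is weaker than the condition $\theta>2\lfloor(d+1)/2\rfloor$ of \citet[Section 3.3]{AEL}. For $d=8$ and $d\ge10$, it shows that their condition is not sufficient. The discrepancy comes from their Appendix C, where an integral that converges only for $3\nu<d$ is used with $\nu=\lfloor d/2\rfloor-1$. By \eqref{eq:cap} below, $\E|G_n^\lambda(\bm\omega^\top\bm x)|^3\ge cn^{2d-6}$, which exceeds their estimate in exactly these dimensions.

The slow rates are caused by the peak of a wave at its pole. Stratified degrees or evenly spread poles cannot improve the exponent, as the next result shows.

\begin{proposition}\label{p:dep}
Let $\alpha<d-1$ and $\gamma=(1+\alpha)/(d-1-\alpha)$. Let $F(\bm x)=\sum_{\ell=1}^L\eta_\ell\,v_\ell\,H_{n_\ell}(\bm\omega_\ell^\top\bm x)$, where the family $(v_\ell,n_\ell,\bm\omega_\ell)_{\ell\le L}$ has any joint distribution and the $\eta_\ell$ are independent symmetric signs, independent of this family. If $F$ has covariance $K$, then for $L\ge L_0(d,K)$,
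\[
\sup_{\bm x,z}\big|\PP(F(\bm x)\le z)-\PP(Z^*(\bm x)\le z)\big|\ge c\,L^{-\gamma}(\log L)^{-1-\gamma}.
\]
\end{proposition}

Propositions \ref{p:opt} and \ref{p:dep} are proved in Appendix \ref{a:opt}. We now turn to the whole field. Let $\mathcal S_L$ be the set of all linear combinations of at most $L$ Gegenbauer waves, with arbitrary degrees, poles and coefficients.

\begin{proposition}\label{p:W}
Let $M=(L\log L)^{1/d}$.
\begin{enumerate}
\item[(1)] If $\varepsilon$ is Gaussian and
\begin{equation}\label{eq:a2}
a_n\propto\beta_n+\big(\nb^{-9/8}+M^{-1/8}\,\nb^{-7/8}\big)\mathbf 1\{\nb\le M\},
\end{equation}
then $\W(\Zt,Z^*)\le C\big\{(L\log L)^{-\alpha/(2d)}+L^{-1}\big\}$.
\item[(2)] For all distributions of $\varepsilon$ and $\kappa$, one has $\W(\Zt,Z^*)\ge c\big\{(L\log L)^{-\alpha/(2d)}+L^{-1}\big\}$.
\item[(3)] One has $\E\inf_{F\in\mathcal S_L}\|Z^*-F\|_{L^2(\Sd)}^2\ge c\,(L\log L)^{-\alpha/d}$.
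\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{a:W}. For $\alpha<2d$, parts (1) and (3) show that independently drawn waves can be coupled with $Z^*$ so as to match, up to a constant, the mean square error of the best $L$-wave fit to each realization. By comparison, keeping the $L$ terms of largest variance in \eqref{eq:KL}, which is optimal among fixed $L$-dimensional spaces, leaves a root mean square error of the larger order $L^{-\alpha/(2d)}$.

\section{Examples}\label{sec:ex}

The Schoenberg sequences below are taken from \citet[Section 4 and Appendix D]{AEL}. The amplitudes are Gaussian.

\subsection{Example 1: Negative binomial covariance on $\mathbb S^2$}

The coefficients $\beta_n$ decrease geometrically. If $a_n\asymp\nb^{-2}$, Propositions \ref{p:fidi} and \ref{p:field} give the rate $L^{-1}$ both for finite-dimensional distributions and for the whole field.

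\subsection{Example 2: Spectral-Mat\'ern covariance on $\mathbb S^2$}

With smoothness parameter $\nu>0$, the index is $\alpha=2\nu$. The choice $a_n=\beta_n$ gives finite-dimensional errors of exact order $L^{-1}$ for every $\nu$. The optimal rate for the whole field is $(L\log L)^{-\nu/2}$ if $\nu<2$, and $L^{-1}$ if $\nu\ge2$.

\subsection{Example 3: Chentsov and exponential covariances on $\Sd$}

Both $1-2\vartheta/\pi$ and $e^{-\nu\vartheta}$ have index $\alpha=1$. The optimal finite-dimensional rate is $L^{-1}$ for $d=2,3$, $L^{-1}\log^2L$ for $d=4$, and $L^{-2/(d-2)}$ for $d\ge5$. Thus $L^{-1/2}$ can be reached exactly when $d\le6$. The optimal rate for the whole field is $(L\log L)^{-1/(2d)}$.

In their experiments with the Chentsov model, \citet{AEL} take $a_n$ of order $n^{-2}$ on the odd integers. For $d\ge4$ this gives $\delta_L\asymp L^{-2/(d-1)}$. By Proposition \ref{p:fidi}(2), the error is at least of this order for their Rademacher amplitudes too. This is consistent with the deterioration they observe as $d$ increases.

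\section{Practical aspects}\label{sec:prac}

\subsection{Distributions of $\varepsilon$ and $\kappa$}

Rademacher amplitudes minimize the third moment in the Berry--Esseen bound, whereas our upper bounds use Gaussian amplitudes. This change leaves the cost of evaluating a wave unchanged. If a sequence $\{a_n\}$ is replaced by one that is at least $a_n/s$, with $s\ge1$, the bounds of Propositions \ref{p:fidi} and \ref{p:field} are multiplied by at most $Cs^{5/2}$. The average of \eqref{eq:a1} and \eqref{eq:a2} therefore attains both optimal rates at once. Mixing these averages over $L=2^j$ with weights proportional to $j^{-2}$ gives a sequence that does not depend on $L$ and loses only a power of $\log L$.

\subsection{Number of waves}

When $\alpha<2d$, the number of waves needed for a Wasserstein error $\eta$ is of order $\eta^{-2d/\alpha}/\log(1/\eta)$. We have not tracked how the constants depend on $d$. Also, $L$ counts waves and not arithmetic operations: evaluating a wave by the usual recurrence takes time proportional to its degree.

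\section{Conclusions}\label{sec:conc}

The marginal Berry--Esseen estimate for the turning arcs algorithm has been replaced by matching upper and lower bounds, for finite-dimensional distributions and for the whole field, in every dimension $d\ge2$. Finite-dimensional distributions can converge faster than $L^{-1/2}$ above the threshold \eqref{eq:thr}, and they must converge more slowly below it. For fields of index $\alpha<2d$, the algorithm has the optimal Wasserstein rate among all superpositions of $L$ Gegenbauer waves.

\appendix
\section*{Appendices}

\section{Truncated moments of a Gegenbauer wave}\label{a:geg}

Put $\Lambda(u)=u^2/(1+|u|)$. This function is even and convex, and it increases on $[0,\infty)$. For $t\ge0$,
\begin{equation}\label{eq:Lam}
\Lambda(u)\le\min(|u|,u^2)\le2\Lambda(u),\qquad \min(t,t^2)\Lambda(u)\le\Lambda(tu)\le\max(t,t^2)\Lambda(u).
\end{equation}
In particular, $\Lambda(u+v)\le2\Lambda(u)+2\Lambda(v)$. Inside expectations, $H_n$ and $P_n$ are evaluated at $\bm\omega^\top\bm x$.

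\begin{lemma}\label{l:geg}
With constants depending only on $d$, for all $n\ge0$ and $T>0$,
\begin{equation}\label{eq:mom}
T\,\E\Lambda(H_n^2/T)\asymp\psi_n(T),\qquad N_n\,\E P_n^4\le C\,\frac{\log\nb}{\nb}.
\end{equation}
\end{lemma}

\begin{proof}
By parity, we may restrict the angle $\varphi$ between $\bm\omega$ and $\bm x$ to $[0,\pi/2]$, where its density is of order $\varphi^{d-1}$. Bernstein's inequality for the even trigonometric polynomial $P_n(\cos\varphi)$ gives $P_n(\cos\varphi)\ge1-n^2\varphi^2/2$. Hence
\begin{equation}\label{eq:cap}
1/2\le P_n(\cos\varphi)\le1\qquad\text{for }0\le\varphi\le1/\nb .
\end{equation}
Theorem 8.21.13 of \citet{Sze} gives, uniformly for $1/\nb\le\varphi\le\pi/2$ and with $c_n\asymp1$,
\[
H_n(\cos\varphi)=c_n(\sin\varphi)^{-\lambda}\Big[\cos\big((n+\lambda)\varphi-\lambda\pi/2\big)+O\big(1/(\nb\varphi)\big)\Big].
\]
Thus $H_n^2(\cos\varphi)\le C\min(\nb,1/\varphi)^{d-1}$. The reverse inequality, with another constant, holds on $[0,1/\nb]$. For a large enough $C_0$, it also holds on at least a third of every interval $[s,2s]\subset[C_0/\nb,\pi/2]$. Since $T\Lambda(H_n^2/T)\asymp H_n^2\min(1,H_n^2/T)$, summing over dyadic intervals gives
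\[
T\,\E\Lambda(H_n^2/T)\asymp\frac1{\nb}\min\Big(1,\frac{\nb^{d-1}}T\Big)+\int_{1/\nb}^{\pi/2}\min\Big(1,\frac{\varphi^{1-d}}T\Big)\,{\rm d}\varphi .
\]
For the lower bound we used that the part of the integral with $\varphi\le2C_0/\nb$ is at most $2C_0$ times the first term.

For $T\le1$, the right-hand side is of order $1$. For $1\le T\le\nb^{d-1}$, it equals $s+T^{-1}\int_s^{\pi/2}\varphi^{1-d}{\rm d}\varphi$ with $s=T^{-1/(d-1)}$. For $T\ge\nb^{d-1}$, it equals $T^{-1}(\nb^{d-2}+\int_{1/\nb}^{\pi/2}\varphi^{1-d}{\rm d}\varphi)$. In each case it is of order $\psi_n(T)$. Multiplying by $T$ and letting $T\to\infty$ gives $\E H_n^4\le C\nb^{d-2}\log\nb$, which is the second assertion.
\end{proof}

\section{Proof of Proposition \ref{p:fidi}}\label{a:fidi}

Let $v(\bm x)=\sqrt{\beta_\kappa/(La_\kappa)}\,H_\kappa(\bm\omega^\top\bm x)$ and $X=v(\bm x)^2$. The distribution of $X$ does not depend on $\bm x$, and $\E X=1/L$. Lemma \ref{l:geg} with $T=La_n/\beta_n$ gives
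\begin{equation}\label{eq:delta}
L\,\E\Lambda(X)\asymp\delta_L .
\end{equation}

\emph{Part (1).} Let $\bm\Sigma$ be the target covariance matrix and $\bm v=(v(\bm x_i))_{i\le k}$. Since $\E\bm v\bm v^\top=\bm\Sigma/L$, the vector $\bm v$ lies almost surely in the range of $\bm\Sigma$. We work in this range and put $\bm\xi=\bm\Sigma^{-1/2}\bm v$. We have $|\bm\xi|^2\le\sigma^{-1}\sum_iv(\bm x_i)^2$ and $\sigma\le k$. Convexity and \eqref{eq:Lam} then give $\E\Lambda(|\bm\xi|^2)\le(k/\sigma)^2\E\Lambda(X)$.

Given the poles and degrees, $\bm\Sigma^{-1/2}(\Zt(\bm x_i))_{i\le k}$ has distribution $N(0,\bm I+\bm\Delta)$, where
\[
\bm\Delta=\sum_{\ell=1}^L\big(\bm\xi_\ell\bm\xi_\ell^\top-\E\bm\xi\bm\xi^\top\big).
\]
Split each $\bm\xi_\ell\bm\xi_\ell^\top$ according to whether $|\bm\xi_\ell|\le1$, and center the two parts. This gives $\bm\Delta=\bm\Delta'+\bm\Delta''$ with, in Frobenius norm,
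\[
\E\|\bm\Delta'\|^2\le L\,\E\big[|\bm\xi|^4\mathbf 1_{|\bm\xi|\le1}\big],\qquad \E\|\bm\Delta''\|\le2L\,\E\big[|\bm\xi|^2\mathbf 1_{|\bm\xi|>1}\big].
\]
Therefore
\begin{equation}\label{eq:EL}
\E\Lambda(\|\bm\Delta\|)\le2\E\|\bm\Delta'\|^2+2\E\|\bm\Delta''\|\le8L\,\E\Lambda(|\bm\xi|^2)\le C(k/\sigma)^2\delta_L .
\end{equation}

Now fix $\bm\Delta$ and a Borel set $B$. Let $\bm g$ be standard Gaussian and $q=(\bm g^\top\bm\Delta\bm g-\operatorname{tr}\bm\Delta)/2$, so that $\E q=0$ and $\E q^2=\|\bm\Delta\|^2/2$. Put
\[
e(\bm\Delta)=N(0,\bm I+\bm\Delta)(B)-\PP(\bm g\in B)-\E[q\,\mathbf 1_B(\bm g)].
\]
We always have $|e(\bm\Delta)|\le1+\|\bm\Delta\|$. If $\|\bm\Delta\|\le1/2$, let $h$ be the density of $N(0,\bm I+\bm\Delta)$ with respect to $N(0,\bm I)$, evaluated at $\bm g$. Then $\E h^2=\det(\bm I-\bm\Delta^2)^{-1/2}\le(1-\|\bm\Delta\|^2)^{-1/2}$ and $\E[hq]=\|\bm\Delta\|^2/2$, so
\[
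e(\bm\Delta)^2\le\E(h-1-q)^2\le(1-\|\bm\Delta\|^2)^{-1/2}-1-\|\bm\Delta\|^2/2\le\|\bm\Delta\|^4 .
\]
Hence $|e(\bm\Delta)|\le C\Lambda(\|\bm\Delta\|)$ in all cases. The last term of $e(\bm\Delta)$ is linear in $\bm\Delta$, so it vanishes on averaging over $\bm\Delta$. Part (1) follows from \eqref{eq:EL}.

\emph{Part (2).} The function
\[
f(z)=2\int_0^1(1-t)\cos(tz)\,{\rm d}t=2(1-\cos z)/z^2
\]
has an integrable derivative. Its expectations under two distributions therefore differ by at most a constant times their Kolmogorov distance. Let $\phi$ be the characteristic function of $\varepsilon v(\bm x)$. The inequality $\cos y\ge1-y^2/2+c\Lambda(y^2)$, Jensen's inequality in $\varepsilon^2$, and \eqref{eq:Lam} give
\[
|\phi(t)|\ge1-\frac{t^2}{2L}+c\,t^4\,\E\Lambda(X),\qquad0\le t\le1 .
\]
We use $(u+w)^{2L}\ge u^{2L}+2Lu^{2L-1}w$ with $u=1-t^2/(2L)$, for which $u^{2L-1}\ge1/e$. With \eqref{eq:delta}, this yields
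\[
|\phi(t)|^{2L}\ge e^{-t^2}-C/L+c\,t^4\delta_L .
\]
The left-hand side is the characteristic function of the difference of two independent copies of $\Zt(\bm x)$. This difference is within Kolmogorov distance $2D_L$ of $N(0,2)$. Testing with $f$ proves (2).

\emph{Part (3).} For Gaussian $\varepsilon$ and $0\le t\le1$, the inequality $e^{-y}\ge1-y+c\Lambda(y)$, valid for all real $y$, gives
\[
\phi(t)^L=e^{-t^2/2}\Big(\E e^{-t^2(X-1/L)/2}\Big)^L\ge e^{-t^2/2}\big(1+c\,t^4L\,\E\Lambda(X-1/L)\big).
\]
Testing with $f$, we get $D_L\ge cL\,\E\Lambda(X-1/L)\ge cL^{-1}\Lambda(\E|LX-1|)$. Choose $n\ge1$ with $\beta_n>0$. Then
\[
\E|LX-1|\ge\E|\beta_nH_n^2-a_n|\ge\tfrac12\beta_n\,\E|H_n^2-1|>0,
\]
because $\E|Y-\E Y|\le2\E|Y-a|$ for any integrable $Y$ and any constant $a$. Thus $D_L\ge c_K/L$. Together with (2), this proves (3). \qed

\section{Proof of Proposition \ref{p:field}}\label{a:field}

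\subsection{Reduction to finitely many degrees}

Let $\cN=\{n:\beta_n>0,\ r_n\le\log\nb\}$. This set is finite, since its elements satisfy $a_n\ge1/L$. Projecting both fields onto the degrees in $\cN$ changes $\W$ by at most $2(\sum_{n\notin\cN}\beta_n)^{1/2}$. The second entry of the minimum in \eqref{eq:field} is at least $1$ outside $\cN$ and is bounded by a constant on $\cN$. It is therefore enough to bound the squared distance between the projections by $C(B_1+B_2)$, where
\[
B_1=\sum_{n\in\cN}\beta_n\Big(\frac{r_n}{\log\nb}\Big)^{5/2},\qquad B_2=\sum_{n\in\cN}\beta_n\frac{r_n^2}{\sqrt{\nb}}.
\]

Identify the function $\sum_{n\in\cN}\sqrt{w_n}\,\bm y_n^\top\bm Y_n$ with the block vector $\bm y=(\bm y_n)_{n\in\cN}$. Its squared $L^2$ norm is $\|\bm y\|_w^2=\sum_nw_n|\bm y_n|^2$. From now on $\W$ refers to this norm, and $|\cdot|$ is the unweighted Euclidean norm. The target becomes a standard Gaussian vector $\bm g$. By \eqref{eq:add}, the basic field becomes $|\varepsilon|\bm\xi$, where $\bm\xi$ has blocks
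\[
\operatorname{sign}(\varepsilon)\,\mathbf 1\{\kappa=n\}\,a_n^{-1/2}\,\bm Y_n(\bm\omega),\qquad n\in\cN .
\]
The vector $\bm\xi$ is symmetric, has identity covariance and is independent of $|\varepsilon|$. The simulated field thus has the distribution of
\[
\widetilde{\bm y}=L^{-1/2}\sum_{\ell=1}^Lt_\ell\,\bm\xi^{(\ell)},
\]
where $t_1\le\dots\le t_L$ are the ordered values of $|\varepsilon_1|,\dots,|\varepsilon_L|$, and the $\bm\xi^{(\ell)}$ are independent copies of $\bm\xi$, independent of $(t_\ell)$.

\subsection{Four lemmas}

Write $\operatorname{Ent}(\bm y)$ for the relative entropy of $\bm y$ with respect to the standard Gaussian distribution. If $h$ is the corresponding density, then $\operatorname{Ent}(\bm y)\le\E h(\bm g)^2-1$.

\begin{lemma}\label{l:tal}
Let $\bm y$ have blocks $\bm y_1,\dots,\bm y_J$, with weights $w_1\ge\dots\ge w_J>0$. If $\operatorname{Ent}(\bm y_1,\dots,\bm y_j)\le\chi_1+\dots+\chi_j$ for every $j$, then $\W^2(\bm y,\bm g)\le2\sum_jw_j\chi_j$.
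\end{lemma}

\begin{proof}
Put $E_j=\operatorname{Ent}(\bm y_1,\dots,\bm y_j)$, $E_0=0$ and $w_{J+1}=0$. The weighted form of Talagrand's inequality \citep[inequality (2), in the proof of Proposition 3.2]{Zhai} states that $\W^2(\bm y,\bm g)\le2\sum_jw_j(E_j-E_{j-1})$. The right-hand side equals $2\sum_j(w_j-w_{j+1})E_j$. Insert the hypothesis and sum by parts again.
\end{proof}

\begin{lemma}\label{l:step}
Let $u>0$ and $\tau=u/L$. Let $\cA\subset\cN$ be a nonempty set on which $s_n:=ur_n\le\frac14\log\nb$. Then $\tau\le1/4$ and, for $\bm g$ independent of $\bm\xi$, the restrictions to the blocks in $\cA$ satisfy
\[
\operatorname{Ent}\big(\sqrt\tau\,\bm\xi_\cA+\sqrt{1-\tau}\,\bm g_\cA\big)\le C\,\frac{u^4}{L^2}\sum_{n\in\cA}\frac{N_nr_n^2}{\sqrt{\nb}}.
\]
\end{lemma}

\begin{proof}
Let $\bm\zeta=\sqrt\tau\,\bm\xi_\cA$ and $k=\sum_{n\in\cA}N_n$. Then $\E\bm\zeta\bm\zeta^\top=\tau\bm I_k$, and $|\bm\zeta|^2$ equals $s_\kappa$ if $\kappa\in\cA$ and $0$ otherwise. For each $n\in\cA$ we have $\tau=a_ns_n/N_n$. Since $\log\nb$ and $\log^2\nb$ are at most $N_n$,
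\[
\tau\le\tfrac14,\qquad k\tau^2=\sum_{n\in\cA}a_n\tau s_n\le\max_{n\in\cA}\frac{s_n^2}{N_n}\le1 .
\]
Let $\bm\zeta'$ be an independent copy of $\bm\zeta$. A Gaussian integration, as in \citet[Lemma 4.1]{Zhai}, shows that the relative density $h$ of $\bm\zeta+\sqrt{1-\tau}\,\bm g_\cA$ satisfies $\E h(\bm g_\cA)^2=\E e^{Q+R}$, where
\[
Q=\frac{\bm\zeta^\top\bm\zeta'}{1-\tau^2},\qquad R=-\frac k2\log(1-\tau^2)-\frac{\tau(|\bm\zeta|^2+|\bm\zeta'|^2)}{2(1-\tau^2)} .
\]
By symmetry, $\E e^{Q+R}=\E[e^R\cosh Q]$. As $R\le k\tau^2\le1$, the number $e^R$ is at most each of $1+R+R^2$, $1+2|R|$ and $3$. Also $\cosh Q\le1+Q^2/2+Q^4e^{|Q|}$ and $|R|Q^2\le R^2+Q^4$. Hence
\begin{equation}\label{eq:exp}
e^R\cosh Q-1\le R+\tfrac12Q^2+2R^2+4Q^4e^{|Q|}.
\end{equation}
In the expectation of the first two terms, the contributions of order $\tau^2$ cancel:
\[
\E\big[R+\tfrac12Q^2\big]=k\left[-\frac12\log(1-\tau^2)-\frac{\tau^2}{1-\tau^2}+\frac{\tau^2}{2(1-\tau^2)^2}\right]\le Ck\tau^4 .
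\]
Next, $\E R^2\le C(k^2\tau^4+\tau^2\E|\bm\zeta|^4)$. Since $k\tau=\E|\bm\zeta|^2$ and $\E P_n^4\ge(\E P_n^2)^2=N_n^{-2}$,
\[
k\tau^4\le k^2\tau^4\le\tau^2\,\E|\bm\zeta|^4=\sum_{n\in\cA}\frac{a_n^3s_n^4}{N_n^2}\le\sum_{n\in\cA}a_n^2s_n^4\,\E P_n^4 .
\]
Finally, $Q$ vanishes unless both degrees equal the same $n\in\cA$. In that case \eqref{eq:add} gives
\[
|Q|=\frac{s_n|P_n(\bm\omega^\top\bm\omega')|}{1-\tau^2}\le\tfrac13\log\nb .
\]
The expectation of the right-hand side of \eqref{eq:exp} is therefore at most $C\sum_{n\in\cA}a_n^2s_n^4\,\nb^{1/3}\,\E P_n^4$. To finish, use $a_n^2s_n^4=u^4L^{-2}N_n^2r_n^2$ and the second estimate in \eqref{eq:mom}.
\end{proof}

\begin{lemma}\label{l:ord}
Put $S_\ell=L^{-1}\sum_{j\le\ell}t_j^2$, $u_\ell=t_\ell^2/S_\ell$ and
\[
\Gamma_1=\frac1L\sum_{\ell=1}^Lt_\ell^2u_\ell^{5/2},\qquad\Gamma_2=\frac1L\sum_{\ell=1}^Lt_\ell u_\ell^{3/2}.
\]
Then $\E\Gamma_1$ and $\E\Gamma_2^2$ are bounded by an absolute constant.
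\end{lemma}

\begin{proof}
Given $t_\ell=t$, the smaller values form an ordered sample of size $\ell-1$ from the distribution of $|\varepsilon|$ conditioned on $|\varepsilon|\le t$. A draw from this distribution exceeds $\min(t,1)/2$ with probability $\pi_t\ge e^{-1/2}/2>1/4$. Thus $LS_\ell\ge\min(t,1)^2(1+Y)/4$, where $Y$ is binomial with parameters $\ell-1$ and $\pi_t$. Moreover,
\[
\E(1+Y)^{-3}\le6\,\E\frac1{(Y+1)(Y+2)(Y+3)}\le\frac6{(\pi_t\ell)^3}.
\]
Putting $m_\ell=\E(t_\ell^2+t_\ell^8)$, we obtain $\E[t_\ell^2u_\ell^q]\le C(L/\ell)^qm_\ell$ for $0\le q\le3$.

Clearly $\sum_\ell m_\ell=L\,\E(\varepsilon^2+\varepsilon^8)$. Since $\PP(|\varepsilon|>t)\le e^{-ct}$, the variable $ct_\ell$ is stochastically dominated by the $\ell$th smallest of $L$ independent standard exponential variables $e_j$. The latter has the distribution of $\sum_{j\le\ell}e_j/(L-j+1)$, so $m_\ell\le C(\ell/L)^2$ for $\ell\le L/2$. Splitting the sums at $L/2$, and using Minkowski's inequality for $\Gamma_2$, we get
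\[
\E\Gamma_1+(\E\Gamma_2^2)^{1/2}\le\frac CL\sum_{\ell\le L/2}\Big(\frac L\ell\Big)^{1/2}+\frac CL\sum_{\ell>L/2}(1+m_\ell)\le C .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:scale}
If $V=S_L$ is independent of $\bm g$, then $\W^2(\sqrt V\bm g,\bm g)\le CB_2$.
\end{lemma}

\begin{proof}
The variable $LV$ is chi-squared with $L$ degrees of freedom. Hence $\E(V-1)^2=2/L$, $\E(V-1)^4\le C/L^2$, and $\PP(|V-1|>s)\le2e^{-Ls^2/8}$ for $0<s<1$. Put $\Delta=(V-1)\mathbf 1\{|V-1|\le1/2\}$. These three facts give, respectively,
\[
|\E\Delta|\le4/L,\qquad\E\big(\sqrt V-\sqrt{1+\Delta}\big)^2\le C/L^2,\qquad\E\big[\Delta^2e^{L\Delta^2/16}\big]\le C/L .
\]
For $|z|\le1/4$ and $k\ge1$, Taylor's formula gives $(1-z)^{-k/2}\le1+kz/2+Ck^2z^2e^{k|z|}$. Let $\Delta'$ be an independent copy of $\Delta$. For $k\le L/8$, the entropy of any $k$ coordinates of $\sqrt{1+\Delta}\,\bm g$ is at most
\[
\E(1-\Delta\Delta')^{-k/2}-1\le\frac k2(\E\Delta)^2+Ck^2\Big(\E\big[\Delta^2e^{k\Delta^2/2}\big]\Big)^2\le C\frac{k^2}{L^2}.
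\]

Number the individual coordinates so that their weights $w_{(1)}\ge w_{(2)}\ge\cdots$ decrease. In $\sqrt V\bm g$, replace the factor $\sqrt V$ by $\sqrt{1+\Delta}$ in the coordinates $i\le L/8$, and by $1$ in the others. The mean square change in coordinate $i$ is at most $C/L^2$ in the first case and $2/L$ in the second, hence at most $Ci/L^2$ in both. The second group of coordinates is now standard Gaussian and independent of the first. Lemma \ref{l:tal}, applied to the first group with $\chi_i=Ci/L^2$, yields
\[
\W^2(\sqrt V\bm g,\bm g)\le CL^{-2}\sum_ii\,w_{(i)} .
\]
The last sum can only increase if the coordinates are numbered by increasing $r_n$ instead. A coordinate of degree $n$ then has rank at most
\[
\sum_{j\in\cN:\,r_j\le r_n}N_j=\sum_{j\in\cN:\,r_j\le r_n}La_jr_j\le Lr_n .
\]
The squared distance is thus at most $C\sum_{n\in\cN}\beta_nr_n/L$. Since $1/L\le r_n/N_n$, this is at most $CB_2$.
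\end{proof}

\subsection{Replacement of the waves}

Condition on $t_1,\dots,t_L$, and let $\cA_\ell=\{n\in\cN:u_\ell r_n\le\frac14\log\nb\}$. Obtain $\widehat{\bm\xi}^{(\ell)}$ from $\bm\xi^{(\ell)}$ by replacing the blocks outside $\cA_\ell$ with new independent standard Gaussian vectors. With $S_0=0$ and an independent $\bm g$, define
\[
\bm y^{(\ell)}=\sqrt{S_\ell}\,\bm g+L^{-1/2}\sum_{j>\ell}t_j\,\widehat{\bm\xi}^{(j)},\qquad0\le\ell\le L .
\]
The differences $\bm\xi^{(\ell)}-\widehat{\bm\xi}^{(\ell)}$ are independent and centered. For $n\in\cN\setminus\cA_\ell$ we have $(4u_\ell r_n/\log\nb)^{5/2}\ge1$. Therefore, conditionally,
\begin{equation}\label{eq:disc}
\E\|\widetilde{\bm y}-\bm y^{(0)}\|_w^2=\frac2L\sum_\ell t_\ell^2\sum_{n\in\cN\setminus\cA_\ell}\beta_n\le64\,\Gamma_1B_1 .
\end{equation}

Put $\tau_\ell=u_\ell/L=1-S_{\ell-1}/S_\ell$. Adding the same independent vector to both arguments does not increase $\W$, so
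\[
\W(\bm y^{(\ell-1)},\bm y^{(\ell)})\le\sqrt{S_\ell}\;\W\big(\sqrt{\tau_\ell}\,\widehat{\bm\xi}^{(\ell)}+\sqrt{1-\tau_\ell}\,\bm g,\ \bm g\big).
\]
On the right, the blocks outside $\cA_\ell$ are standard Gaussian and independent of the others, so they cost nothing. Lemma \ref{l:step} applies to every nonempty subset of $\cA_\ell$. After ordering $\cA_\ell$ by decreasing weight, we may thus use Lemma \ref{l:tal} with $\chi_n=Cu_\ell^4L^{-2}N_nr_n^2/\sqrt{\nb}$. This gives
\[
\W(\bm y^{(\ell-1)},\bm y^{(\ell)})\le C\sqrt{S_\ell}\,\frac{u_\ell^2}L\sqrt{B_2}=C\,\frac{t_\ell u_\ell^{3/2}}L\sqrt{B_2}.
\]
Summing over $\ell$ and using \eqref{eq:disc}, we find that the conditional squared distance between $\widetilde{\bm y}$ and $\sqrt{S_L}\,\bm g$ is at most $C(\Gamma_1B_1+\Gamma_2^2B_2)$. Average the couplings over $(t_\ell)$ and apply Lemma \ref{l:ord}. Together with Lemma \ref{l:scale}, this gives $\W^2(\widetilde{\bm y},\bm g)\le C(B_1+B_2)$. \qed

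\section{Proof of Proposition \ref{p:vec}}\label{a:vec}

We have $\sum_i|\bm c_{n,i}|^2=\beta_n$. In the proof of Proposition \ref{p:fidi}(1), the vector $\bm v$ now has $pk$ coordinates and satisfies $|\bm v|^2\le p\sum_iv(\bm x_i)^2$, where $v$ is the scalar function defined there. The argument then applies with $pk/\sigma$ in place of $k/\sigma$.

For Proposition \ref{p:field}, use one block $\bm y_{n,i}\in\R^{N_n}$ for each pair $(n,i)$, and map $\bm y$ to the field $\sum_{n,i}N_n^{-1/2}\bm c_{n,i}\,\bm y_{n,i}^\top\bm Y_n$. By the Cauchy--Schwarz inequality, the squared $L^2$ norm of this field is at most $\sum_{n,i}w_n|\bm y_{n,i}|^2$. Independent standard Gaussian blocks are mapped to the target. The vector whose only nonzero block is $\varepsilon(a_\kappa/p)^{-1/2}\bm Y_\kappa(\bm\omega)$, in position $(\kappa,\iota)$, is mapped to \eqref{eq:vec}. The estimates for block vectors in Appendix \ref{a:field} do not require distinct blocks to have distinct degrees. They therefore apply with $p$ blocks per degree, each having probability $a_n/p$ and ratio $pr_n$. \qed

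\section{Proofs of Propositions \ref{p:opt} and \ref{p:dep}}\label{a:opt}

For an integer $m\ge1$, let $I_m$ be the set of the $m$ odd integers between $2m$ and $4m$. By \eqref{eq:index}, $\beta_n\asymp m^{-1-\alpha}$ on $I_m$.

\begin{proof}[Proof of Proposition \ref{p:opt}]
(1) By Proposition \ref{p:fidi}(1), it suffices to prove $\delta_L\le C\rho_L$. Let $A=\sum_n\beta_n\min(\nb,M)^{d/2-1}$, so that $La_n/\beta_n=L\min(\nb,M)^{d/2-1}/A$. If $\alpha>d/2-1$, then $A\le C$ and
\[
\delta_L\le CL^{-1}\sum_n\beta_n\nb^{d/2-1}\log\nb\le C/L .
\]
Otherwise $d\ge3$, and splitting the series at $\nb=M$ gives
\[
\delta_L\le\frac{A^2}L+CM^{-\alpha}\left(\frac A{LM^{d/2-1}}\right)^{1/(d-1)},\qquad L=M^{d-1-\alpha}.
\]
If $\alpha<d/2-1$, then $A\le CM^{d/2-1-\alpha}$, and both terms are at most $CM^{-1-\alpha}=C\rho_L$. If $\alpha=d/2-1$, then $A\le C\log L$, and both terms are at most $CL^{-1}\log^2L$.

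(2) The case $\alpha>d/2-1$ follows from Proposition \ref{p:fidi}(3). Suppose that $\alpha\le d/2-1$, and put $A_m=\sum_{n\in I_m}a_n$. At least half of the $n\in I_m$ satisfy $a_n\le2A_m/m$. For these, $La_n/\beta_n\le CT$ with $T=\max(m^{d-1},LA_mm^\alpha)$, so $\psi_n(La_n/\beta_n)\ge cm^{d-2}/T$. The contribution of $I_m$ to $\delta_L$ is therefore at least
\begin{equation}\label{eq:block}
c\min\left\{m^{-1-\alpha},\ \frac{m^{d-2-2\alpha}}{LA_m}\right\}.
\end{equation}
If $\alpha<d/2-1$, take $m=\lceil M\rceil$ and use $A_m\le1$ to get $\delta_L\ge c\rho_L$.

If $\alpha=d/2-1$, take $m=2^j$ for $0\le j<J=\lceil d^{-1}\log_2L\rceil$. The sets $I_m$ are disjoint, so at least half of them have $A_m\le2/J$. Also $m^{-1-\alpha}\ge L^{-1/2}\ge cJ/L$. Summing \eqref{eq:block} gives $\delta_L\ge cJ^2/L\ge c\rho_L$.

In both cases $L\rho_L\to\infty$, and Proposition \ref{p:fidi}(2) completes the proof.
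\end{proof}

\begin{proof}[Proof of Proposition \ref{p:dep}]
Let $D$ be the supremum in the statement. The mean squared norm of the degree $n$ component of $F$ is $\E\sum_{\ell:n_\ell=n}v_\ell^2$, and it must equal $\beta_n$. Evaluate $F$ at an independent uniform point $\bm x$, and let $s\ge1$. Apply Jensen's inequality to the signs, then the superadditivity of $y\mapsto(y-s)_+$ on $[0,\infty)$, and finally \eqref{eq:cap} to the waves with $n_\ell\in I_m$. This gives
\[
\E(F(\bm x)^2-s)_+\ge\sum_\ell\E\big(v_\ell^2H_{n_\ell}(\bm\omega_\ell^\top\bm x)^2-s\big)_+\ge c\,m^{-d}\big(c_1m^{d-1-\alpha}-Ls\big)
\]
for a constant $c_1>0$. With $m=\lceil(2Ls/c_1)^{1/(d-1-\alpha)}\rceil$, the right-hand side is at least $c(Ls)^{-\gamma}$.

On the other hand, let $g$ be standard Gaussian. Since $\E F(\bm x)^2=\E g^2$ and $z\mapsto\min(z^2,s)$ has total variation $2s$,
\[
\E(F(\bm x)^2-s)_+\le\E(g^2-s)_++2sD\le Ce^{-s/4}+2sD .
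\]
The choice $s=4(\gamma+1)\log L$ proves the result.
\end{proof}

\section{Proof of Proposition \ref{p:W}}\label{a:W}

\emph{Part (1).} In \eqref{eq:field}, the degrees with $\nb>M$ contribute at most $CM^{-\alpha}$. The right-hand side of \eqref{eq:a2} has a bounded sum over $n$. For $\nb\le M$, it follows that
\[
r_n\le C\,\frac{\nb^{d+1/8}}L\qquad\text{and}\qquad r_n\le C\Big(\frac{\nb}M\Big)^{d-1/8}\log L .
\]
Since $M^{2d}=L^2\log^2L$, the first bound gives
\[
\sum_{\nb\le M}\beta_n\frac{r_n^2}{\sqrt{\nb}}\le\frac C{L^2}\sum_{\nb\le M}\nb^{2d-\alpha-5/4}\le\frac C{L^2}\big(1+M^{2d-\alpha-1/8}\big)\le C\big(L^{-2}+M^{-\alpha}\big).
\]
For $2\le\nb\le M$ we have $\log L\le C\log M\le C(M/\nb)^{1/8}\log\nb$. The second bound thus gives $r_n/\log\nb\le C(\nb/M)^{d-1/4}$. As $\frac52(d-\frac14)\ge2d+\frac38$,
\[
\sum_{\nb\le M}\beta_n\Big(\frac{r_n}{\log\nb}\Big)^{5/2}\le C\sum_{\nb\le M}\nb^{-1-\alpha}\Big(\frac{\nb}M\Big)^{2d+3/8}\le CM^{-\min(\alpha,2d)}\le C\big(M^{-\alpha}+L^{-2}\big).
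\]
Part (1) now follows from Proposition \ref{p:field}.

\emph{Part (3).} We count sign patterns, following the method used by \citet{Mai} for ridge functions. Warren's theorem states that $N$ real polynomials of degree at most $q$ in $v\le N$ variables realize at most $(8eqN/v)^v$ sign patterns in $\{-1,0,1\}^N$ (\citealp{War}; see \citealp{GJ}, for this form).

By monotonicity we may assume that $L$ is large. Let $m=\lceil C_1(L\log L)^{1/d}\rceil$ and $k=\lceil2L/m\rceil$, where $C_1$ is a large constant. For large $L$ we have $m\le L$, hence $k\le3L/m$.

Fix $n\in I_m$. In the basis $\sqrt{w_n}\,\bm Y_n$, a combination of $k$ waves of degree $n$ has a coefficient vector of the form $\bm y=\sum_{j\le k}z_j\bm Y_n(\bm\omega_j)$. Its $N_n$ coordinates are polynomials of degree $n+1$ in $v=k(d+2)$ real variables. For $C_1$ large enough,
\[
v\log\big(8e(n+1)N_n\big)\le C\,\frac{L\log L}m\le CC_1^{-d}m^{d-1}\le\frac{N_n}{100}.
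\]
So $v\le N_n$, and the vectors $\bm y$ have at most $e^{N_n/100}$ sign patterns.

Fix one pattern. Each coordinate of the vector $\bm g_n$ in \eqref{eq:KL} independently has probability at least $0.15$ of having modulus at least $1$ and a sign different from the prescribed one. By Hoeffding's inequality, fewer than $N_n/20$ coordinates do so with probability at most $e^{-N_n/50}$. Taking a union bound over patterns, we find that with probability at least $1-e^{-N_n/100}\ge7/8$,
\begin{equation}\label{eq:far}
|\bm g_n-\bm y|^2\ge N_n/20\qquad\text{for all such }\bm y .
\end{equation}
By Markov's inequality, with probability at least $1/2$, \eqref{eq:far} holds for at least $3m/4$ degrees in $I_m$. Any $F\in\mathcal S_L$ uses more than $k$ waves in at most $m/2$ degrees. On this event, for every $F\in\mathcal S_L$, at least $m/4$ degrees $n\in I_m$ each contribute at least $\beta_n/20$ to $\|Z^*-F\|^2$. The expected infimum is therefore at least $cm^{-\alpha}$, which proves (3).

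\emph{Part (2).} Since $\Zt\in\mathcal S_L$, part (3) leaves only the bound $\W\ge c/L$ to prove. For $j=1,3$, let $y_j(F)$ be the first coefficient of degree $j$ of $F$ in the basis $\sqrt{w_j}\,\bm Y_j$. These are bounded linear functionals on $L^2(\Sd)$, and $y_1(Z^*)$, $y_3(Z^*)$ are independent standard Gaussian variables.

The variables $\zeta_j=y_j(Z)/\sqrt L$ have variance $1/L$. They are symmetric, because replacing $\bm\omega$ by $-\bm\omega$ changes their signs. Moreover $\zeta_1\zeta_3=0$, because a wave has only one degree. Put $p_j=1-\E\cos\zeta_j\in[0,1/(2L)]$. The expectations of $e^{iy_1}$, $e^{iy_3}$ and $e^{i(y_1+y_3)}$ under the distribution of $\Zt$ are then
\[
(1-p_1)^L,\qquad(1-p_3)^L,\qquad(1-p_1-p_3)^L .
\]
They differ from $e^{-1/2}$, $e^{-1/2}$ and $e^{-1}$ by at most $C_2\W$, where $C_2$ depends only on $w_1$ and $w_3$. If $C_2\W>1/20$, there is nothing to prove. Otherwise $Lp_j\ge1-(1-p_j)^L\ge1/3$, and
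\[
3C_2\W\ge(1-p_1)^L(1-p_3)^L-(1-p_1-p_3)^L\ge Lp_1p_3\Big(1-\frac1L\Big)^{L-1}\ge\frac1{9eL}.
\]
This proves (2). \qed

\end{document}
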